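# An Online Algorithm for Every Learnable Labeling of a Growing Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

This report asks which labelings can be learned with a bounded number of mistakes by a learner that, like the *graphtron* of Pelckmans and Suykens, meets the graph one node at a time. We answer this for all hereditary classes of labeled graphs, and for closed hereditary classes of weighted ones. (a) Without weights there are exactly four obstructions: cliques, edgeless graphs, and two labeled families of threshold graphs. (b) One parameter-free algorithm, which stores only its mistakes, has a bounded number of mistakes whenever any learner does. Without weights its bound is exponential in the optimal one, and this is unavoidable. (c) The same obstructions determine the optimal rate (constant, logarithmic or linear) when the nodes arrive in random order and when the graph is known in advance.

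## 1. Introduction

The nodes of a network often have to be classified while the network is still forming. A new account must be judged from its links to existing accounts, and a new protein from its interactions with those already catalogued. Most work on online labeling assumes instead that the whole graph is given. Its mistake bounds involve the cut of the labeling, multiplied by the resistance diameter (Herbster & Pontil, 2007) or weighted by effective resistances (Cesa-Bianchi et al., 2013). The graphtron (Pelckmans & Suykens, 2008) needs no such knowledge, and its authors recommend it for growing graphs. It predicts by a weighted vote of the nodes on which it has erred, and the *mistake subgraph* induced by these nodes has total weight at most twice the cut. Brautbar (2009) analyses a related vote in terms of the cut, the independence number and a quantity called the frontier. Unknown graphs also appear, under other protocols, in (Cesa-Bianchi et al., 2011; Gentile et al., 2013).

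These results give sufficient conditions for particular algorithms. We ask for a necessary and sufficient one: when can the labels of a growing graph be learned at all, and is it then enough to remember the mistakes? For abstract hypothesis classes, learnability is governed by the Littlestone and VC dimensions (Littlestone, 1988), and trichotomies of rates are known (Bousquet et al., 2021; Hanneke et al., 2023). Those characterizations go through a game on the class, and their learners are built from the class. For labeled graphs we obtain an explicit list of obstructions and a learner that is told nothing. Its data structure is the tree from the classical proof of Ramsey's theorem (Erdős & Rado, 1952), also used by Malliaris and Shelah (2014), and we add a prediction rule that makes labels alternate along every branch. Ramsey arguments on the game trees of online learning appear in (Alon et al., 2019; Fioravanti et al., 2024).

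A labeled graph $(\mathcal G,y)$ has $n$ nodes, symmetric weights $a_{uv}\in[0,1]$ with $a_{uu}=0$, and labels $y_u\in\{-1,1\}$. It is *unweighted* if all weights are 0 or 1. Its cut is
$$\mathrm{cut}(y)=\sum_{\{u,v\}:\,y_u\ne y_v}a_{uv}.$$
A *class* $\mathcal C$ is a family of labeled graphs, invariant under isomorphism, that is *hereditary* (it contains the induced subgraphs of its members) and *closed* (for fixed $n$ and $y$, its weight matrices form a closed set). Without weights, closedness is automatic.

Each node is presented once. The learner predicts its label and is then told the truth. We compare three protocols.

- *Growing graph.* The order is adversarial. Nodes are anonymous, and a newcomer reveals only its weights to earlier nodes.
- *Random growth.* The same, but the order is uniformly random.
- *Known graph.* The order is adversarial, but the learner is given $\mathcal G$ and is told which node is presented.

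The *value* of a protocol on $\mathcal C$ is the least worst-case expected number of mistakes on members with $n$ nodes, over randomized learners that know $\mathcal C$ and $n$. We write $H_n=\sum_{t\le n}1/t$.

## 2. Treetron Algorithm

Algorithm 1, the *treetron*, keeps its set $M$ of mistakes in a tree. Positions in the tree are called *slots*. A slot is a finite word, its depth is its length, and the root is the empty word. The *bin* of a weight $x$ at resolution $q$ is $[x]_q=\min(\lfloor qx\rfloor,q-1)$. Let $q_0,q_1,\dots$ be the nondecreasing sequence in which each integer $q\ge2$ appears $2q^3$ times. Without weights, the bins just separate neighbors from non-neighbors, and we write slots as binary words.

**Algorithm 1** Treetron

> **Input:** all slots are empty, $M=\emptyset$.
>
> **for** each arriving node $v$
>
> 1. Start at the root. While the current slot $\sigma$, of depth $d$, holds a node $u$, move to the slot obtained by appending $[a_{uv}]_{q_d}$ to $\sigma$.
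> 2. Predict $-1$ if the empty slot reached has even depth, and $+1$ otherwise.
> 3. Receive $y_v$. If the prediction was wrong, put $v$ in that slot and add it to $M$.

The algorithm errs often only if its mistake subgraph $\mathcal G_M$ contains a pattern on which a newcomer's weights say nothing about its label.

**Definition 1 (Blind Graphs)** *A type is a pair $\theta=(\theta_{+1},\theta_{-1})\in[0,1]^2$. It is flat if its entries are equal. For $z\in\{-1,1\}^n$, the blind graph $B_\theta(z)$ has nodes $1,\dots,n$, labels $z$, and weights*
$$a_{ij}=\theta_{z_i}\qquad(i<j).$$
*The type occurs in $\mathcal C$ if $B_\theta(z)\in\mathcal C$ for all $z$ of all lengths.*

*Distinct nodes $v_1,\dots,v_{2k}$ form an $\varepsilon$-blind sequence of length $k$ and type $\theta$ if their labels are $+1,-1,\dots,+1,-1$ and $|a_{v_iv_j}-\theta_{y_{v_i}}|\le\varepsilon$ for all $i<j$. The greatest length of a $0$-blind sequence is denoted $\beta(\mathcal G,y)$.*

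There are four unweighted types. The flat ones give arbitrarily labeled cliques and edgeless graphs. Type $(1,0)$ gives threshold graphs in which the positive nodes form a clique and the negative nodes an independent set. Type $(0,1)$ exchanges the labels.

Given a $0$-blind sequence, an adversary can present either $v_{2i-1}$ or $v_{2i}$ at step $i$, and both have the same weights to all earlier nodes. So on a growing graph it can force $\beta$ mistakes from any deterministic learner, and $\beta/2$ in expectation from any randomized one. This holds even if the learner knows $(\mathcal G,y)$ up to isomorphism.

**Lemma 1 (Mistake Bound)** *Run the treetron on any labeled graph, in any order.*

*(a) Let $q\ge 2$ and $d_q=\sum_{j=2}^q2j^3$. If $\mathcal G_M$ has no $(1/q)$-blind sequence of length $q$, then $|M|<q^{d_q}$.*

*(b) If $\mathcal G$ is unweighted and $\beta=\beta(\mathcal G_M,y)$, then each prediction reads at most $8\beta+1$ weights, and*
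$$|M|<2^{8\beta+1}.$$

*Proof:* Nodes stored at even depth are positive, and those at odd depth are negative. If $u$ lies on a path from the root, the weights from $u$ to all deeper nodes of the path share one bin at the resolution used at $u$. Call it the *exit bin* of $u$.

(a) Suppose that a node is stored at depth $d_q$. Its ancestors at resolution $q$ form $q^3$ consecutive pairs, each a positive node followed by a negative one. A pair has $q^2$ possible exit bins $(i,j)$, so $q$ of the pairs have the same ones. These form a $(1/q)$-blind sequence of type $(i/q,j/q)$, a contradiction. Hence all stored nodes have depth below $d_q$, and there are fewer than $q^{d_q}$ such slots.

(b) Split a path from the root into consecutive pairs, giving its last node an arbitrary exit bit. Pairs with the same exit bits form a $0$-blind sequence, so there are at most $4\beta$ pairs. The tree is therefore binary with at most $8\beta+1$ levels. □

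For example, take two cliques of size $n/2$ with opposite labels, joined by the incidence graph of a projective plane. The cut is $\Theta(n^{3/2})$ and all effective resistances are at least $2/n$, so the resistance-based bounds mentioned above are $\Omega(\sqrt n)$. A $0$-blind sequence of length 2 would have type $(1,1)$ and would give a 4-cycle in the cut. Hence $\beta=1$, and the treetron makes fewer than $2^9$ mistakes for every $n$.

## 3. Learnable Classes

To apply Lemma 1 to a class, we pass from approximate patterns to exact ones.

**Lemma 2 (Compactness)** *Suppose that members of $\mathcal C$ contain $\varepsilon_j$-blind sequences of length $k_j$ and type $\theta^j$, where $\varepsilon_j\to0$ and $k_j\to\infty$. Then some type occurs in $\mathcal C$. If all $\theta^j$ are flat, then a flat type occurs.*

*Proof:* Pass to a subsequence with $\theta^j\to\theta$. This limit is flat if all $\theta^j$ are. Fix $k$. For large $j$, the first $2k$ nodes of the $j$-th sequence induce a member of $\mathcal C$. These members converge to $B_\theta(+1,-1,\dots,+1,-1)$, which therefore lies in $\mathcal C$. Choosing one node from each pair gives $B_\theta(z)$ for any $z$ of length $k$. □

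We use three known facts about a set $Y$ of labelings of a finite set. It *contains $R$ thresholds* if there are points $x_1,\dots,x_R$ and $h_1,\dots,h_R\in Y$ with $h_i(x_j)=1$ exactly when $i\le j$.

- **(F1)** If $Y$ has Littlestone dimension at least $2^R$, it contains $R$ thresholds. This is due to Shelah and Hodges; see (Alon et al., 2019, Theorem 3).
- **(F2)** Some online learner makes at most as many mistakes on any member of $Y$ as the Littlestone dimension of $Y$ (Littlestone, 1988).
- **(F3)** If $Y$ has VC dimension $d$, there is a rule for predicting each coordinate from all the others that errs on at most $d$ coordinates of any member of $Y$ (Haussler et al., 1994).

**Theorem 1 (Trichotomy)** *For every class $\mathcal C$ the values of the three protocols are as follows, with constants depending on $\mathcal C$.*

| Types occurring in $\mathcal C$ | Known graph | Random growth | Growing graph |
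|---|---|---|---|
| none | $O(1)$ | $O(1)$ | $O(1)$ |
| some, but no flat one | $O(1)$ | $\Theta(\log n)$ | $n/2$ |
| a flat one | $n/2$ | $n/2$ | $n/2$ |

*The treetron attains the first row. The second row is also attained by learners that know neither $\mathcal C$ nor $n$.*

*Proof:* Suppose that no type occurs. By Lemma 2 there is a $q$ such that no member has a $(1/q)$-blind sequence of length $q$. Lemma 1 then gives the first row.

*Lower bounds.* Guessing gives $n/2$ in every protocol. Let $\theta$ occur, and take $B_\theta(z)$ with $z$ uniformly random. If $\theta$ is flat, the graph is independent of $z$, which gives the third row.

For general $\theta$, suppose that the graph is not known and that node $i$ arrives before all nodes $j>i$. Given the order, everything the learner has seen is a function of $z_1,\dots,z_{i-1}$, so it errs on $i$ with probability $1/2$. In the order $1,\dots,n$ this applies to every node, giving $n/2$. In random order it applies to node $i$ with probability $1/(n-i+1)$, giving at least $H_n/2$.

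*Upper bounds in the second row.* For $q\ge2$, let $Y_q(\mathcal G)$ consist of the labelings of $\mathcal G$ under which no set of $q$ positive and $q$ negative nodes has all its weights in one bin at resolution $q$. Such a set, ordered alternately, is a $(1/q)$-blind sequence of flat type. By Lemma 2 there is thus a $q^*$ with $y\in Y_{q^*}(\mathcal G)$ for all $(\mathcal G,y)\in\mathcal C$.

By Ramsey's theorem there is an $R_q$ such that any $R_q$ nodes include $2q$ whose weights all lie in one bin. We claim that $Y_q(\mathcal G)$ never contains $R_q$ thresholds. Otherwise, choose such nodes $x_{j_1},\dots,x_{j_{2q}}$ with increasing indices. The labeling $h_{j_{q+1}}$ makes exactly $q$ of them positive, so it is not in $Y_q(\mathcal G)$. Consequently $Y_q(\mathcal G)$ has VC dimension below $R_q$ and, by (F1), Littlestone dimension below $2^{R_q}$.

On a known graph, work in stages $q=2,3,\dots$. Stage $q$ starts the learner of (F2) afresh for $Y_q(\mathcal G)$, predicts arbitrarily if the labels become inconsistent with that set, and ends after $2^{R_q}$ mistakes. Stage $q^*$ cannot end, so the number of mistakes is bounded.

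For random growth, let $\mathcal G_t$ be the graph on the first $t$ nodes. Say that *$q$ holds at time $t$* if their true labeling lies in $Y_q(\mathcal G_t)$. *Rule $q$* numbers these nodes by a fresh random permutation, and predicts the newcomer's label by a fixed rule (F3) for $Y_q$ of the numbered graph. Given which nodes received which numbers, the newcomer's number is uniform. So the probability that $q$ holds at time $t$ and rule $q$ errs is at most $R_q/t$.

At time $t$, use the least $q$ that holds at time $t-1$. It is at most $q^*$. Each $q$ ceases to hold at most once, so the expected number of mistakes is at most $\sum_{q=2}^{q^*}(R_qH_n+1)$. □

An example of the second row is the class of split graphs in which the positive nodes form a clique and the negative nodes an independent set. Among unweighted classes, advance knowledge of the graph improves the rate only if the class contains one of the two threshold families.

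The graphtron's bound also has a quantitative form. On unweighted graphs of independence number $\alpha$, it combines with Turán's theorem to give $|M|\le\alpha+2\sqrt{\alpha\,\mathrm{cut}(y)}$. The cut is the distance to a graph with no cut edges. A square-root law of this kind holds around every learnable class, and needs only a bounded number of stored nodes. The proof stores mistakes with small probability, as Meyerson (2001) does with badly served points in facility location.

**Theorem 2 (Perturbed Classes)** *Suppose that no type occurs in $\mathcal C$. There is a randomized learner for growing graphs that stores $O(1)$ nodes and has the following guarantee. If $(\mathcal G,y)$ arises from a member of $\mathcal C$ by changing at most $r$ labels, and changing weights by a total absolute amount at most $\Delta$, then the expected number of mistakes is*
$$O(1+r+\sqrt\Delta).$$
*The learner and the constants depend only on $\mathcal C$. If members of $\mathcal C$ have arbitrarily many nodes of both labels, the order $r+\sqrt\Delta$ is optimal.*

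*Proof:* By Lemma 2, choose $q$ so that no member has a $(2/q)$-blind sequence of length $q$. Put $D=q^{d_q}$. Call a node *corrupt* if its label changed, and a pair *corrupt* if its weight changed by more than $1/q$. There are $e\le q\Delta$ corrupt pairs. A set containing no corrupt node or pair has no $(1/q)$-blind sequence of length $q$.

In phase $j=0,1,\dots$, run the treetron from an empty tree, but store each mistake only with probability $2^{-j}$. End the phase when $D$ nodes are stored. Once started, it has at most $D2^j$ expected mistakes.

The tree of a phase is the one that Algorithm 1 would build from the stored nodes alone. By Lemma 1, the phase can end only if it stores a corrupt node or both ends of a corrupt pair. Tossing its coins in advance, one per node, shows that this has probability at most $r2^{-j}+e4^{-j}$, whatever happened earlier.

Let $x=1+r+\sqrt e$, and let $J$ be least with $2^J\ge8x$. For $j\ge J$ the probability above is less than $1/4$. The expected number of mistakes is therefore at most
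$$D2^J+\sum_{i\ge0}4^{-i}D2^{J+i}=3D2^J<48Dx.$$

For the lower bound, take a member with $k$ nodes of each label, where $k=\lfloor\sqrt{\Delta/2}\rfloor$, and raise all its weights to 1. This costs at most $\Delta$ and gives $\beta=k$, which forces $k/2$ expected mistakes. Relabeling a member with $r$ nodes at random forces $r/2$. □

## 4. Unweighted Graphs

All graphs in this section are unweighted. Let $\mathrm{opt}(\mathcal C)$ be the least mistake bound, valid for all $n$, of a deterministic learner designed for growing graphs from $\mathcal C$.

**Theorem 3 (Price of Universality)** *On every class with finite $\mathrm{opt}(\mathcal C)$, the treetron makes fewer than $2^{8\,\mathrm{opt}(\mathcal C)+1}$ mistakes. Conversely, for every randomized learner and every integer $p\ge2$, there is a class with $\mathrm{opt}(\mathcal C)\le720p$ on some member of which that learner makes at least $2^{p-1}$ expected mistakes.*

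*Proof:* The first claim follows from Lemma 1, since $\beta\le\mathrm{opt}(\mathcal C)$ on every member.

For the second, put $N=2^p$, $s=5p$ and $h=120p$. Call two nodes *$S$-close* if their adjacencies to the set $S$ differ in at most $6s=h/4$ places. There is a graph $\mathcal G$ on $N$ nodes such that:

1. no two disjoint $s$-tuples of distinct nodes induce the same ordered graph;
2. for no set $S$ of size $h$ are there $h$ disjoint $S$-close pairs outside $S$.

Indeed, a uniformly random graph violates property 1 with probability at most $N^{2s}2^{-s(s-1)/2}\le2^{-5}$. By Hoeffding's inequality, a pair outside $S$ is $S$-close with probability at most $\exp(-h/8)$, independently for disjoint pairs. So property 2 fails with probability at most $N^{3h}\exp(-h^2/8)<1/2$.

Any isomorphism $\varphi$ between induced subgraphs of $\mathcal G$ moves fewer than $3s$ nodes. Otherwise, repeatedly select a moved node $x$ and discard $x$, $\varphi(x)$ and $\varphi^{-1}(x)$, where defined. This selects $s$ nodes disjoint from their images, contrary to property 1.

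With uniformly random labels on $\mathcal G$ and a fixed order, the given learner makes $N/2$ expected mistakes. Fix a labeling $y$ on which it makes at least that many. Let $\mathcal C$ consist of the labeled graphs isomorphic to induced subgraphs of $(\mathcal G,y)$.

To bound $\mathrm{opt}(\mathcal C)$, predict any label under which the graph seen so far belongs to $\mathcal C$. Identify the presented nodes with nodes of $\mathcal G$. We may assume that there are more than $h$, and we let $S$ be the first $h$. A mistake at a later node $v$ gives an induced embedding $\varphi$ of the graph seen so far into $\mathcal G$ such that $v'=\varphi(v)$ has label $-y_v$. Thus $v'\ne v$. The two nodes have the same adjacency to every fixed point of $\varphi$, so they differ on fewer than $3s$ nodes of $S$.

Let $X$ consist of $S$ and the nodes of a maximal family of disjoint $S$-close pairs outside $S$. Then $|X|<3h$, and no two nodes outside $X$ are $S$-close. Hence every mistake $v\notin X$ has $v'\in X$. Two such mistakes cannot have the same $v'$, since they would be $S$-close. So there are at most $2|X|<720p$ mistakes. □

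The second row of Theorem 1 can be made more explicit. The unchanged treetron comes within a polylogarithmic factor of the optimum under random growth, and the constant for known graphs is singly exponential. Part (b) below uses the sparse–dense partition argument of Feder et al. (2003).

**Theorem 4 (No Flat Type)** *Suppose that $(\mathcal G,y)$ has no clique and no independent set with $k$ nodes of each label.*

*(a) Under random growth, the treetron makes $O_k(\log^{2k-1}n)$ expected mistakes, and stores only those nodes.*

*(b) A learner that knows $\mathcal G$ and $k$ needs at most $2^{6k}$ mistakes.*

*Proof:* A slot *opens* when its parent is filled, and the root is open from the start. Consider an opened slot $b_1c_1\cdots b_\ell c_\ell$. The $b_i$ are the exit bits of its positive ancestors, and the $c_i$ those of its negative ancestors. Ancestors with exit bit 1 form a clique, and those with exit bit 0 form an independent set. So no bit appears at least $k$ times among both the $b_i$ and the $c_i$.

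If $\ell\ge2k-1$, some bit $x$ appears at least $k$ times among the $b_i$. It then appears fewer than $k$ times among the $c_i$, so $1-x$ appears at least $k$ times there. It follows that
$$\#\{i:b_i\ne x\}<k\quad\text{and}\quad\#\{i:c_i=x\}<k.\tag{1}$$

(a) When a slot $\sigma$ of even depth opens, let $P_\sigma$ and $N_\sigma$ be the sets of positive and negative nodes that have not yet arrived and would be routed to $\sigma$. Put $X_\sigma=|P_\sigma||N_\sigma|$, with $X_\sigma=0$ if $\sigma$ never opens. Clearly $X_{\sigma bc}\le X_\sigma$. We claim that
$$\mathbb E X_{\sigma bc}\le\tfrac14\,\mathbb E X_\sigma\qquad\text{if }b\ne c.\tag{2}$$

Condition on the history until $\sigma$ opens, and assume $X_\sigma>0$. The node $u$ that fills $\sigma$ is uniform in $P_\sigma$. Let $N(u)=\{w\in N_\sigma:a_{uw}=b\}$. The slot $\sigma b$ is filled by the first node $w$ of $N(u)$ to arrive after $u$, if there is one. Given $u$, each candidate has probability at most $1/|N(u)|$, by symmetry.

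Let $f_w$ be the fraction of nodes $v\in P_\sigma$ with $a_{vw}=b$. Since $c\neq b$, we have $X_{\sigma bc}\le(1-f_w)|P_\sigma||N(u)|$. The conditional expectation of $X_{\sigma bc}$ is thus at most
$$\sum_{u\in P_\sigma}\sum_{w\in N(u)}(1-f_w)=|P_\sigma|\sum_{w\in N_\sigma}f_w(1-f_w)\le\tfrac14X_\sigma,$$
which proves (2).

For $\ell\ge2k-1$, at most $2(\ell+1)^{2k-2}$ words satisfy (1) for some $x$. Each has $b_i\ne c_i$ for at least $\ell-2k+2$ indices. By (2) and Markov's inequality, the expected number of slots with $X_\sigma>0$ is at most
$$O_k(1)+\sum_{\ell\ge2k-1}2(\ell+1)^{2k-2}\min\{1,\;n^24^{2k-2-\ell}\}=O_k(\log^{2k-1}n).$$
Every filled slot except the root is one of the two children or four grandchildren of such a slot. This proves (a).

(b) Use the treetron for nodes that stop at depth below $4k-2$. This costs fewer than $2^{4k-2}$ mistakes. When a slot of depth $4k-2$ opens, let $U$ be the set of future nodes routed to it, which the learner can compute.

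Suppose that $x=1$ in (1). The other case exchanges cliques and independent sets. A positive $k$-clique of ancestors is completely joined to $U$, and a negative independent $k$-set of ancestors has no edges to $U$. So the negative nodes of $U$ contain no $k$-clique, and the positive nodes of $U$ contain no independent $k$-set.

Predict on $U$ with any labeling $y'$ that has these two properties. Each of the sets $\{y=1,y'=-1\}$ and $\{y=-1,y'=1\}$ has neither a $k$-clique nor an independent $k$-set. By the usual bound on Ramsey numbers, each has fewer than $4^{k-1}$ nodes. The total is at most $2^{4k-2}(1+2\cdot4^{k-1})\le2^{6k}$. □

An exponential bound in (b) is necessary. For $k\ge2$ there is a graph on $2^k$ nodes with no clique or independent set of size $2k$ (Erdős, 1947), and all its labelings satisfy the hypothesis.

Finally we locate the graphtron in the classification. It predicts the sign of $\sum_{u\in M}a_{uv}y_u$ and counts a tie as a mistake.

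**Theorem 5 (Reach of the Graphtron)** *If $\mathcal G$ has independence number at most $\alpha$ and its cut edges contain no $K_{t,t}$, the graphtron makes at most $t(4\alpha)^t$ mistakes. It has a bounded number of mistakes on a class if and only if the class has bounded independence number and the type $(1,1)$ does not occur.*

*Proof:* Let $m=|M|$. By Turán's theorem, $\mathcal G_M$ has at least $m(m-\alpha)/(2\alpha)$ edges. At least half of the edges from each mistake to earlier mistakes are cut. A $K_{t,t}$-free graph on $m$ nodes has at most $\frac12(t-1)^{1/t}m^{2-1/t}+\frac12(t-1)m$ edges (Kővári et al., 1954). Hence
$$\frac{m-\alpha}{2\alpha}\le(t-1)^{1/t}m^{1-1/t}+t-1.$$
If $m>t(4\alpha)^t$, the first term on the right is below $m/(4\alpha)$. This gives $m<4\alpha t$, a contradiction.

Now let a class have bounded independence number. If its cuts contain arbitrarily large $K_{t,t}$, Ramsey's theorem finds large cliques on both sides, and $(1,1)$ occurs. So the two conditions are sufficient. They are necessary by Theorem 1, and because every node of an edgeless graph produces a tie. □

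## 5. Discussion

We list some consequences and limits of these results.

1. Remembering only the mistakes suffices for every class that can be learned with a bounded number of them while it grows. The treetron stores $|M|$ nodes, as the graphtron does. Without weights it reads at most $8\beta+1$ weights per prediction.

2. The treetron does not assume that neighbors tend to agree. Without weights, $\beta\le\max(\alpha,\sqrt{\mathrm{cut}(y)})$, since a $0$-blind sequence of length $k$ contains an independent $k$-set or $k^2$ cut edges. The graphtron's bound can still be numerically smaller. Running both and following the one with fewer mistakes so far costs at most twice the smaller count, plus one.

3. Learnability can be read off from forbidden induced subgraphs. An unweighted class has a finite mistake bound on growing graphs exactly when it forbids at least one blind graph of each of the four types.

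4. Heredity costs nothing when one asks for a finite bound on growing graphs of unknown size, since the adversary may present any induced subgraph first. It is a real restriction in the other two protocols, and Theorem 1 does not replace the cut bounds for known sparse graphs. Closedness cannot be dropped: the graphs with pairwise distinct weights admit every labeling, although no type occurs among them.

One gap remains. The learner that attains $O(\log n)$ under random growth stores the whole graph, and we do not claim that it is efficient. For the treetron we have proved a polylogarithmic bound, and only without weights. We do not know whether $O(\log n)$ can always be attained in the second row by a learner that stores only its mistakes.
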